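# A Lower Bound on Exact Conic Formulations of Steady-state Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sagnol and Harman showed that the resources given to the sensors of a steady-state Kalman filter can be optimized by semidefinite programming, with a matrix inequality of order $n+\ell$ for $n$ states and $\ell$ noise inputs. We prove that for the $A$-criterion this order is optimal in the worst case, up to a constant factor. For every large even $n$ we give a model with $\ell=2$ and fewer than $2n$ scalar sensors in which every exact semidefinite formulation of the criterion, as a function of the design, has a block of order greater than $(n-2)/24$. Any finite number of blocks and auxiliary variables is allowed, as are exponential and power cones. A model with ten states has no exact second-order cone formulation, although its finite-horizon versions do. For stable versions of this model, the size of such a formulation cannot be bounded in terms of the dimensions. With a number of additional states depending on $p$, the results extend to Kiefer's criteria $\Phi_p$ for $-\infty<p<0$.

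## 1 Introduction

Let a state $x_t\in\mathbb R^n$ evolve and be measured by $s$ sensors according to

$$x_t=Fx_{t-1}+L\nu_t,\qquad y_t^{(i)}=H_ix_t+v_t^{(i)}\quad(i=1,\dots,s).\tag{1}$$

The noises are independent, with $\nu_t\sim\mathcal N(0,I_\ell)$ and $v_t^{(i)}\sim\mathcal N(0,w_i^{-1}I)$. The vector $w$ of resources is the *design*. Suppose that $(F,L)$ is controllable and that the sensors with positive weight make the model detectable. The information matrix of the Kalman filter then converges to the unique positive definite solution $M_\infty(w)$ of

$$X=\mathcal R(X)+M(w),\qquad \mathcal R(X):=(FX^{-1}F^T+LL^T)^{-1},\qquad M(w):=\sum_i w_iH_i^TH_i,\tag{2}$$

see [11, Lemma 2.1]. Designs are compared through a criterion such as Kiefer's $\Phi_p(X)=(\frac1n\operatorname{trace}X^p)^{1/p}$. The case $p=-1$ is the $A$-criterion $\Phi_A$, whose maximization minimizes the mean squared error of the filter.

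Sagnol and Harman [11] proved that $M_\infty(w)$ is the largest $X\succ0$ for which $U=X-M(w)$ satisfies the linear matrix inequality (LMI)

$$\begin{pmatrix}X-F^TUF&F^TUL\\ L^TUF&I_\ell-L^TUL\end{pmatrix}\succeq0 .\tag{3}$$

Steady-state optimal design is therefore a semidefinite program with a block of order $n+\ell$. One might hope to do much better. In linear regression, the natural semidefinite program for $A$-optimality also has large blocks, yet it can be replaced by a second-order cone program (SOCP), that is, by blocks of order two [10, 12]. The same holds for the Kalman filter at every finite time (Remark 3.7).

Our main result (Theorem 3.6) shows that this improvement is impossible in the steady state. We construct models, with all entries of $F$, $L$ and $H_i$ in $\{0,\pm1\}$, in which an exact formulation of $w\mapsto\Phi_A(M_\infty(w))$ needs a block of order proportional to $n$.

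The obstruction comes from a scaling symmetry. Near $w=0$, a rescaling of the criterion converges to a function that is homogeneous under changes of the time scale. A formulation by small cones would survive this limit, and the decomposition it induces can be made homogeneous too. A certain exponential sum would then split into nonnegative pieces built from few exponentials. The value of this sum at an imaginary point is too large for such a splitting.

**Related Work** Singhal and Michailidis [17] obtained an SOCP for a steady-state problem with diagonal matrices, and the general LMI is due to [11]. We know of no earlier lower bound on the block size for the steady-state $A$-criterion, beyond the fact that it is not piecewise linear.

Fawzi [4] proved that $\mathbb S_3^+$ has no second-order cone representation. Averkov [1] proved that $\mathbb S_n^+$ needs blocks of order $n$, and Saunderson [13] extended the argument to other cones. These bounds rest on neighborliness. They do not pass from a matrix variable to a scalar criterion of $w$, as the regression case shows. In the other direction, Scheiderer [16] proved that compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary are second-order cone representable. Lee [8] studies topological obstructions to the existence of LMI reformulations in control, whereas here an LMI exists and the question is its order.

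Several of our tools are borrowed. We use the factorization theorem of Gouveia, Parrilo and Thomas [5], and Scheiderer's description of small blocks by squares of low-rank tensors [15]. Passing to leading terms in a sum of squares is in the spirit of [14]. Sums of nonnegative polynomials with few terms are studied by Averkov and Scheiderer [2]. Proposition 3.5 follows Turán's interpolation method [18]. The telescoping identity (13) is a standard device of linear-quadratic theory, cf. [20], and Lemma 2.3 rests on Kalman's return difference identity [7].

**Notation** We write $\mathbb S_r^+$ for the cone of positive semidefinite matrices of order $r$, and $\preceq$ for the Löwner order. The vectors $e_j$ are unit vectors whose length is given by the context, and $\mathrm i=\sqrt{-1}$. The set $\mathcal E_k$ consists of zero and the functions $\sum_\alpha\pi_\alpha(x)e^{\alpha x}$ with real exponents $\alpha$ and nonzero real polynomials $\pi_\alpha$ such that $\sum_\alpha(1+\deg\pi_\alpha)\le k$.

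## 2 Conic formulations and a model with two trends

Call a set or a map *tame* if it is defined by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. Semialgebraic sets, the exponential cone and the power cones are tame. By Wilkie's theorem [19], the tame sets form an o-minimal structure. We use three consequences [3, Chapters 3, 6 and 7]:

- **T1.** A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **T2.** Outside finitely many points, a tame function of one variable is $C^1$ and piecewise monotone with finitely many pieces. If it is bounded, it has one-sided limits.
- **T3.** A tame family of nonempty sets has a tame selection.

Let $\mathcal W=\{w\in\mathbb R^s: w_i>0,\ \sum_iw_i<1\}$. We require exactness only on this open simplex, so our bounds also apply to formulations valid on larger sets.

**Definition 2.1.** A *formulation* of $\phi:\mathcal W\to\mathbb R$ over closed convex cones $K_1,\dots,K_J$ consists of affine maps $\mathcal A_j$ such that

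$$\phi(w)=\max\{\tau:\ \exists z,\ \mathcal A_j(w,\tau,z)\in K_j,\ j=1,\dots,J\}\qquad\text{for all }w\in\mathcal W .$$

The list of cones has *type* $(k,k')$ if each $K_j$ is either $\mathbb S_r^+$ with $r\le k$, or a tame cone in a space of dimension at most $k'$.

The number $J$, the length of $z$ and the real coefficients of the $\mathcal A_j$ are unrestricted. A second-order cone of dimension $r$ is representable by $O(r)$ copies of $\mathbb S_2^+$, see [15, Example 1.5]. Hence every SOCP formulation yields one of type $(2,0)$.

We now define the model. Let $N_r$ be the $r\times r$ shift, with $N_re_j=e_{j+1}$ for $j<r$ and $N_re_r=0$, and put $F_r=I+N_r$. For the rest of the paper, fix a real $p<0$ and integers $m,d$ with

$$d\ge2,\qquad (m-d)\min(1,|p|)\ge2.\tag{4}$$

Take $n=m+d$, $\ell=2$ and

$$F=\begin{pmatrix}F_m&0\\0&F_d\end{pmatrix},\qquad L=\begin{pmatrix}e_1&0\\0&e_1\end{pmatrix}.$$

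The state consists of two independent random walks and their iterated sums. There are $s=4d-2$ scalar sensors, with rows

$$(e_m^T,\,0),\qquad(0,\,e_d^T),\qquad H_j^\pm:=(e_j^T,\,\pm e_j^T),\qquad H_j^\pm F\qquad(j=2,\dots,d).$$

Since $H_j^\pm L=0$, the sensor $H_j^\pm F$ reads the quantity $H_j^\pm x_{t+1}$ one step early.

For $\rho>0$, let $\phi_\rho(w)=\Phi_p(M_\infty(w))$ be the criterion of this model with $F$ replaced by $\rho F$. The pair $(\rho F,L)$ is controllable, and the first two sensors make the model observable. So $\phi_\rho$ is defined on $\mathcal W$. For $\rho<1$ the process is stable and every design is detectable.

**Lemma 2.2.** *The function $\phi_\rho(w)$ is concave in $w$. It is tame and smooth in $(\rho,w)\in(0,\infty)\times\mathcal W$.*

Small weights lead to a continuous-time Riccati equation. For $r\ge2$ and $v>0$, let $P_r(v)$ be the positive definite solution of

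$$PN_r+N_r^TP+Pe_1e_1^TP=v\,e_re_r^T.\tag{5}$$

By controllability and observability, this solution exists and is unique, and the eigenvalues of $-N_r-e_1e_1^TP$ have negative real parts [6, Appendix E]. Put $T_r(\delta)=\operatorname{diag}(\delta^{j-1/2})_{j=1}^r$. The coefficients of the Butterworth polynomial of degree $r$ are

$$b_0=1,\qquad b_j=\prod_{l=1}^j\frac{\cos((l-1)\vartheta)}{\sin(l\vartheta)}\quad(1\le j\le r),\qquad\vartheta=\frac{\pi}{2r}.\tag{6}$$

They are positive and satisfy $b_j=b_{r-j}$.

**Lemma 2.3.** *We have $P_r(\delta^{2r}v)=T_r(\delta)P_r(v)T_r(\delta)$ for $\delta>0$. The matrices $P=P_r(1)$ and $C=P^{-1}$ satisfy*

$$P_{j1}=(-1)^{j-1}b_j,\qquad C_{jr}=b_{j-1},\qquad C_{i-1,j}+C_{i,j-1}=b_{i-1}b_{j-1}\quad\text{for }(i,j)\ne(1,1),$$

*where entries with an index $0$ are zero. In particular, $C_{11}=C_{rr}=b_1$.*

Both lemmas are proved in the Appendix. In Section 3, the symbols $P$, $C$ and $b_j$ refer to $r=d$.

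## 3 Lower bound on the size of the cones

The proof is split into four propositions. The first contains the construction and is proved at the end of this section. The others are proved in the Appendix.

On $\Omega=\{(v,\eta)\in\mathbb R\times\mathbb R^d: v>0,\ \eta_1=0\}$, define

$$g(v,\eta):=\eta^TP_d(v)^{-1}\eta=\sum_{i,j}C_{ij}\,\eta_i\eta_j\,v^{-(i+j-1)/(2d)}.\tag{7}$$

This function is a limit of affine rescalings of the criterion.

**Proposition 3.1.** *There are affine maps $w_\delta:\Omega\to\mathbb R^s$ and numbers $c_\delta>0$ and $c'_\delta$, all tame in $\delta$, with the following properties. Each bounded subset of $\Omega$ is mapped into $\mathcal W$ for all small $\delta>0$, and*

$$\lim_{\delta\downarrow0}\ \big(c'_\delta-c_\delta\,\phi_1(w_\delta(a))\big)=g(a)\qquad\text{for all }a\in\Omega .$$

We need a property of formulations that survives this limit. For a differentiable convex or concave function $f$, let

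$$S_f(a,a')=|f(a)-f(a')-\nabla f(a')^T(a-a')|.$$

A kernel $U(a,a')$ has *rank at most $k$* if all determinants $\det[U(a_i,a_j')]$ of order $k+1$ vanish. A kernel is *$(k,k')$-decomposable* if it is a finite sum

$$S=\sum_lU_l^2+\sum_lV_l,\tag{8}$$

where the $U_l$ are tame of rank at most $k$, and the $V_l$ are tame, nonnegative and of rank at most $k'$. A family $S_\delta$ is *uniformly* decomposable if it has such a decomposition with a fixed number of terms, each tame in $(\delta,a,a')$.

**Proposition 3.2.** *(i) If a uniformly $(k,k')$-decomposable family converges pointwise as $\delta\downarrow0$, its limit is $(k,k')$-decomposable.*

*(ii) If the kernel $\psi(x-y)$ on $\mathbb R\times\mathbb R$ is $(k,k')$-decomposable, then $\psi$ is a finite sum*

$$\psi=\sum_lf_l^2+\sum_lh_l,\qquad f_l\in\mathcal E_k,\quad h_l\in\mathcal E_{k'},\quad h_l\ge0.\tag{9}$$

Conic duality supplies the first decomposition.

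**Proposition 3.3.** *Fix a list of cones of type $(k,k')$. Suppose that $\phi_\rho$ has a formulation over this list, either for $\rho=1$ or for a sequence $\rho\uparrow1$. Then $S_{\phi_1}$ is $(k,k')$-decomposable.*

Together these statements reduce the problem to one variable.

**Corollary 3.4.** *Let $\gamma\in\mathbb R$, and let $\eta,\eta'\in\mathbb R^d$ satisfy $\eta_1=\eta_1'=0$. Put $\xi=C\eta'$ and $\theta=\sum_j\frac{2j-1}{2d}\eta_j'\xi_j$. Under the hypothesis of Proposition 3.3, the function*

$$\psi(x)=\eta^TC\eta\;e^{\gamma x}-2\sum_{j=2}^d\eta_j\xi_j\,e^{(\gamma+2j-1)x/2}+\xi^T\eta'+\theta\,(e^{2dx}-1)\tag{10}$$

*has a decomposition (9). In particular, it is nonnegative on $\mathbb R$.*

*Proof.* The functions in Proposition 3.1 are convex and differentiable, and their limit $g$ is differentiable. Their gradients therefore converge to $\nabla g$ [9, Theorem 25.7]. Hence

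$$S_g(a,a')=\lim_{\delta\downarrow0}c_\delta\,S_{\phi_1}(w_\delta(a),w_\delta(a')).$$

Set the kernel on the right to zero when one of its arguments lies outside $\mathcal W$, which increases no rank in (8). By Propositions 3.3 and 3.2(i), $S_g$ is $(k,k')$-decomposable.

The linear maps $\Lambda_x(v,\eta)=(e^{2dx}v,\ e^{\gamma x/2}T_d(e^x)\eta)$ form a group, and $g\circ\Lambda_x=e^{\gamma x}g$ by (7). For $a=(1,\eta)$ and $a'=(1,\eta')$ this gives

$$e^{-\gamma y}S_g(\Lambda_xa,\Lambda_ya')=S_g(\Lambda_{x-y}a,a')=\psi(x-y).$$

The last equality holds because $g(a')=\xi^T\eta'$ and the gradient of (7) at $a'$ is $(-\theta,2\xi)$. The left side is a $(k,k')$-decomposable kernel in $(x,y)$, so Proposition 3.2(ii) applies. $\square$

The last proposition bounds a short exponential sum at an imaginary point. Its weights do not depend on the exponents.

**Proposition 3.5.** *Let $1\le k\le A$. There are numbers $\omega_0,\dots,\omega_{k-1}\ge0$ with $\sum_j\omega_j\le(50A/k)^k$ such that every $f\in\mathcal E_k$ with exponents in $[0,A]$ satisfies*

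$$|f(\mathrm i\pi)|\le\sum_{j=0}^{k-1}\omega_j\,e^{-j}\,|f(j/A)|.$$

We can now state the main result.

**Theorem 3.6.** *There is an absolute constant $d_0$ with the following property. Consider the model of Section 2, with $p<0$ and $m,d$ satisfying (4). Suppose that*

- *(a) $d=4$ and $(k,k')=(2,0)$, or*
- *(b) $d\ge d_0$, $k\le d/12$ and $k'\le d/6$.*

*Then $\phi_1$ has no formulation of type $(k,k')$. Moreover, for every finite list of cones of this type there is $\rho_0<1$ such that no $\phi_\rho$ with $\rho_0<\rho<1$ has a formulation over that list.*

*Proof.* If either assertion fails, Corollary 3.4 applies. Step 1 derives a contradiction in case (a), and Steps 2–4 do so in case (b).

1. Let $d=4$, so that $b_1=b_3=\sqrt{4+2\sqrt2}$ and $b_2=2+\sqrt2$. Lemma 2.3 gives
$$C_{24}=C_{44}=b_1,\quad C_{34}=b_2,\quad C_{23}=3+2\sqrt2,\quad C_{22}=C_{33}=(1+\sqrt2)b_1 .$$
Take $\gamma=5$ and $\eta=\eta'=(0,1,-1,1)^T$. Then $\psi(0)=0$, the exponents of $\psi$ are $0,4,5,6,8$, and $\theta=(3\xi_2-5\xi_3+7\xi_4)/8$.

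   We have $\psi=\sum_lf_l^2$ with $f_l\in\mathcal E_2$ and $f_l(0)=0$. Thus each $f_l$ is a multiple of $xe^{\alpha x}$ or of $e^{\alpha x}-e^{\beta x}$. The first form cannot occur, because the positive terms $x^2e^{2\alpha x}$ could not cancel.

   Consider the linear functional that maps $e^{\alpha x}$ to $\max(\alpha-5,0)$. By convexity, it is nonnegative on every $(e^{\alpha x}-e^{\beta x})^2$. But its value on $\psi$ is
$$3\theta-2\xi_4=\frac{9\xi_2-15\xi_3+5\xi_4}{8}=\frac{(43+24\sqrt2)\,b_1-112-68\sqrt2}{8}=-0.888\ldots<0 .$$

2. In case (b), we may enlarge the parameters to $k=\lceil d/12\rceil$ and $k'=2k$. Take $\gamma=0$, $\eta'=e_d$ and $\eta=Pe_1-b_1e_1$. By Lemma 2.3, $\eta_1=0$ and
$$\eta_j\xi_j=(-1)^{j-1}b_jb_{j-1}\ \ (j\ge2),\qquad \eta^TC\eta=b_1^3-b_1,\qquad\xi^T\eta'=b_1,\qquad\theta=\tfrac{2d-1}{2d}\,b_1 .$$
The function (10) is also nonnegative when $\eta$ is replaced by $-\eta$. Adding the two functions cancels the sum over $j$, so
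$$0\le\psi(x)\le2b_1^3\max(1,e^{2dx})\qquad(x\in\mathbb R).\tag{11}$$
At $x=\mathrm i\pi$, the terms of that sum are imaginary and all have the same sign, while the other terms are real. Hence
$$|\psi(\mathrm i\pi)|\ge2\sum_{j=2}^db_jb_{j-1}.\tag{12}$$

3. By (9) and (11), the exponents of each $f_l$ lie in $[0,d]$, and those of each $h_l$ lie in $[0,2d]$. Put $W=(50d/k)^k$. Proposition 3.5 with $A=d$ and the Cauchy–Schwarz inequality give
$$\sum_l|f_l(\mathrm i\pi)|^2\le W\sum_j\omega_je^{-2j}\psi(j/d)\le2b_1^3W^2 .$$
Let $\omega_j'$ be the weights for the parameters $2k$ and $2d$. Their sum is at most $W^2$, so
$$\sum_l|h_l(\mathrm i\pi)|\le\sum_j\omega_j'e^{-j}\psi\big(j/(2d)\big)\le2b_1^3W^2 .$$
Both sides of (9) are entire functions. Therefore $|\psi(\mathrm i\pi)|\le4b_1^3W^2$.

4. Since $b_1\le d$, Step 3 gives, as $d\to\infty$,
$$\tfrac1d\log|\psi(\mathrm i\pi)|\le\tfrac16\log600+o(1)=1.066\ldots+o(1).$$
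On the other hand, (6) gives $b_j\ge\prod_{l\le j}\cot(l\vartheta)$. The function $\log\cot$ is monotone and integrable, and $\int_0^{\pi/4}\log\cot x\,dx$ is Catalan's constant $G=0.9159\ldots$. So $\log b_j\ge2Gd/\pi-o(d)$ for $j=d/2+O(1)$, and (12) yields
$$\tfrac1d\log|\psi(\mathrm i\pi)|\ge4G/\pi-o(1)=1.166\ldots-o(1).$$
These estimates involve only $d$. They are incompatible once $d$ exceeds an absolute constant. $\square$

**Remark 3.7.** For the $A$-criterion we may take $m=d+2$, so that $n=2d+2$ and $s=2n-6$. Case (a) is a model with 10 states and 14 sensors that has no SOCP formulation. For its stable versions, the least size of an SOCP formulation, taken to be infinite if there is none, tends to infinity as $\rho\uparrow1$.

Case (b) forces a block of order greater than $(n-2)/24$ for large even $n$, even if the three-dimensional exponential and power cones are available. Order $n+2$ suffices by [11]: combine (3) with

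$$\begin{pmatrix}X&\tau e_j\\ \tau e_j^T&z_j\end{pmatrix}\succeq0\quad(j=1,\dots,n),\qquad\sum_jz_j\le n\tau .$$

The infinite horizon is essential. At a finite time, $x_t$ is a linear function of $(x_0,\nu_1,\dots,\nu_t)$. For a nonsingular prior covariance, the posterior information matrix of this vector has the form $A_0A_0^T+\sum_iw_iA_iA_i^T$. The $A$-criterion at time $t$ is thus a weighted $A$-criterion of a regression model, and it has an SOCP formulation by [12, Appendix].

The theorem concerns exact formulations of the criterion as a function of the design. It does not exclude approximations by small cones, and it says nothing about the $D$-criterion. We have not optimized the constants.

**Proof of Proposition 3.1** Let $u=P_m(1)^{-1}e_m$. Its entries are positive by Lemma 2.3. For $j=2,\dots,d$, put

$$\beta_j=\delta^{2j+1/4},\qquad\zeta_j=\delta^{2j+1/2}\,\eta_j/u_j .$$

Define $w=w_\delta(v,\eta)$ as follows:

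| sensor | $(e_m^T,0)$ | $(0,e_d^T)$ | $H_j^\pm$ | $H_j^\pm F$ |
|---|---|---|---|---|
| weight | $\delta^{2m}$ | $v\,\delta^{2d}$ | $\beta_j\mp\zeta_j/2$ | $\beta_j\pm\zeta_j/2$ |

This map is affine in $(v,\eta)$. Since $\zeta_j/\beta_j=O(\delta^{1/4})$, it sends each bounded subset of $\Omega$ into $\mathcal W$ for small $\delta$. From now on, fix $(v,\eta)$ and let $\delta\downarrow0$.

Let $Z=\sum_{j=2}^d\zeta_je_je_j^T\in\mathbb R^{m\times d}$ and $\hat Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$. Summing over the sensors gives

$$M(w)=\operatorname{diag}(M_m,M_d)+F^T\hat ZF-\hat Z,$$

where, with $v_m=1$ and $v_d=v$,

$$M_r=v_r\delta^{2r}e_re_r^T+2\sum_{j=2}^d\beta_j\,(e_je_j^T+F_r^Te_je_j^TF_r).$$

*The diagonal blocks.* For $r\in\{m,d\}$, write $T_r=T_r(\delta)$. Then

$$\tilde F_r:=T_rF_rT_r^{-1}=I+\delta N_r,\qquad\tilde M_r:=\delta^{-1}T_r^{-1}M_rT_r^{-1}=v_re_re_r^T+O(\delta^{1/4}).$$

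A matrix $X_r=T_r\tilde X_rT_r$ solves (2) for the data $(F_r,e_1,M_r)$ if and only if

$$\frac1\delta\Big[\big(\tilde F_r\tilde X_r^{-1}\tilde F_r^T+\delta e_1e_1^T\big)^{-1}-\tilde X_r\Big]+\tilde M_r=0 .$$

As a function of $(\delta,\tilde M_r,\tilde X_r)$, the left side extends analytically to $\delta=0$, where it equals

$$\tilde M_r-\tilde X_rN_r-N_r^T\tilde X_r-\tilde X_re_1e_1^T\tilde X_r .$$

It vanishes at $(0,\,v_re_re_r^T,\,P_r(v_r))$. Its derivative in $\tilde X_r$ at that point is the Lyapunov operator of the stable matrix $-N_r-e_1e_1^TP_r(v_r)$, which is invertible. The implicit function theorem gives positive definite solutions $\tilde X_r\to P_r(v_r)$. Note that $\tilde X_m$ does not depend on $(v,\eta)$.

*The coupling.* For $X\succ0$ and $B=F^{-T}XF^{-1}$, the Woodbury identity gives $\mathcal R(X)=B-BL(I+L^TBL)^{-1}L^TB$. Since $\hat ZL=0$, it follows that

$$\mathcal R(X+F^T\hat ZF)=\mathcal R(X)+\hat Z\tag{13}$$

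whenever both arguments are positive definite. Hence $\operatorname{diag}(X_m,X_d)+F^T\hat ZF$ solves (2), provided it is positive definite. With $T=\operatorname{diag}(T_m,T_d)$, this matrix equals

$$T\begin{pmatrix}\tilde X_m&Y\\Y^T&\tilde X_d\end{pmatrix}T,\qquad Y=\delta^{3/2}\,\tilde F_m^TY_0\tilde F_d,\qquad Y_0=\sum_{j=2}^d\frac{\eta_j}{u_j}e_je_j^T .$$

Because $Y\to0$, it is positive definite for small $\delta$. By uniqueness, it is $M_\infty(w)$.

*The covariance.* Let $\Sigma=\delta^{2m-1}M_\infty(w)^{-1}$, with diagonal blocks $\Sigma_m$ and $\Sigma_d$. Put

$$D=\delta^{m-1/2}T_m^{-1},\qquad\Sigma^0=D\tilde X_m^{-1}D,\qquad R=(\tilde X_d-Y^T\tilde X_m^{-1}Y)^{-1}.$$

Then $D\to e_me_m^T$, $\Sigma^0\to u_me_me_m^T$ and $R\to P_d(v)^{-1}$. Block inversion gives

$$\Sigma_m=\Sigma^0+D\tilde X_m^{-1}YRY^T\tilde X_m^{-1}D,\qquad\Sigma_d=\delta^{2m-1}T_d^{-1}RT_d^{-1}=O(\delta^{2(m-d)}).$$

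Since $Y_0^Tu=\eta$, we obtain, with $g=g(v,\eta)$,

$$\Sigma_m=\Sigma^0+\delta^3g\,e_me_m^T+o(\delta^3),\qquad\Sigma^0\preceq\Sigma_m\preceq(1+O(\delta^3))\,\Sigma^0.\tag{14}$$

*The criterion.* Put $q=-p$. Write $\Sigma=EE^T$ with $E$ square, and split $E$ into its first $m$ rows $E_m$ and its last $d$ rows $E_d$. The matrix $\Sigma$ has the same eigenvalues as $E_m^TE_m+E_d^TE_d$. By Weyl's inequality, they differ by at most $\|\Sigma_d\|$ from the eigenvalues of $\Sigma_m$ padded with zeros. On bounded intervals, $x^q$ is Hölder continuous with exponent $\min(1,q)$. So (4) gives

$$\operatorname{trace}\Sigma^q=\operatorname{trace}\Sigma_m^q+O(\delta^4).$$

The largest eigenvalue of $\Sigma^0$ tends to $u_m>0$, with eigenvector tending to $e_m$, and the other eigenvalues tend to zero. By the first part of (14), passing to $\Sigma_m$ increases the largest eigenvalue by $\delta^3g+o(\delta^3)$. By the second part, it changes the $q$th power of each other eigenvalue by $o(\delta^3)$. Therefore

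$$\operatorname{trace}\Sigma^q=\operatorname{trace}(\Sigma^0)^q\cdot\big(1+q\,\delta^3g/u_m+o(\delta^3)\big).$$

The matrix $\Sigma^0$ does not depend on $(v,\eta)$, and $g(1,0)=0$. Raising to the power $-1/q$ gives

$$\frac{\phi_1(w_\delta(v,\eta))}{\phi_1(w_\delta(1,0))}=1-\frac{\delta^3}{u_m}\,g(v,\eta)+o(\delta^3).$$

The proposition follows with $c_\delta'=u_m\delta^{-3}$ and $c_\delta=c'_\delta/\phi_1(w_\delta(1,0))$. $\square$

## A Appendix: Proofs of the auxiliary results

### A.1 Proof of Lemma 2.2

The constraint (3) is affine in $(w,X)$, and $M_\infty(w)$ is its largest positive definite solution [11, Propositions 3.1 and 3.3]. Hence $M_\infty$ is concave in the Löwner order. Since $\Phi_p$ is concave and isotonic, $\phi_\rho$ is concave. Equation (2) makes $M_\infty$ semialgebraic in $(\rho,w)$, and $\Phi_p$ is tame.

For smoothness, write $F$ for $\rho F$. At $X=M_\infty(w)$, the derivative of $X\mapsto\mathcal R(X)-X$ is $\Delta\mapsto\Gamma\Delta\Gamma^T-\Delta$, where $\Gamma=\mathcal R(X)FX^{-1}$. The matrix $\Gamma$ is similar to $X^{-1}\mathcal R(X)F$, the transition matrix of the error of the steady-state filter. Under controllability and detectability, this matrix has spectral radius less than one [6, Appendix E]. The derivative is therefore invertible. The implicit function theorem and the uniqueness of the solution show that $M_\infty$ is smooth. Finally, $\Phi_p$ is smooth on positive definite matrices. $\square$

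### A.2 Proof of Lemma 2.3

Write $N=N_r$ and $T=T_r(\delta)$. We have $TNT^{-1}=\delta N$, $Te_1=\delta^{1/2}e_1$ and $Te_r=\delta^{r-1/2}e_r$. So $TP_r(v)T$ solves (5) with $\delta^{2r}v$ in place of $v$, and the scaling formula follows from uniqueness.

Let $a=Pe_1$ and $y(\lambda)=(\lambda I+N)^{-1}e_1=\sum_j(-1)^{j-1}\lambda^{-j}e_j$. The characteristic polynomial of $-N-e_1a^T$ is

$$\chi(\lambda)=\lambda^r\big(1+a^Ty(\lambda)\big)=\lambda^r+\sum_j(-1)^{j-1}a_j\lambda^{r-j}.$$

Multiply (5), with $v=1$, by $y(-\lambda)^T$ on the left and by $y(\lambda)$ on the right. Using $Ny(\lambda)=e_1-\lambda y(\lambda)$, we get

$$\big(1+a^Ty(\lambda)\big)\big(1+a^Ty(-\lambda)\big)=1+(-\lambda^2)^{-r}.$$

Thus $\chi(\lambda)\chi(-\lambda)=1+(-\lambda^2)^r$. The roots of $\chi$ lie in the left half-plane, so

$$\chi(\lambda)=\prod_{l=1}^r\big(\lambda+e^{\mathrm i(2l-1-r)\vartheta}\big).$$

By the Gaussian binomial theorem, the coefficient of $\lambda^{r-j}$ is $\prod_{l=1}^j\sin((r-l+1)\vartheta)/\sin(l\vartheta)=b_j$. This gives $P_{j1}=(-1)^{j-1}b_j$.

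Multiplying (5) by $C$ on both sides gives

$$NC+CN^T+e_1e_1^T=Ce_re_r^TC.\tag{15}$$

Define an orthogonal matrix $Q$ by $Qe_j=(-1)^je_{r+1-j}$. Then $Q^TN^TQ=-N$, so (15) shows that $Q^TCQ$ solves (5) with $v=1$. By uniqueness, $Q^TCQ=P$. Hence $C_{r+1-j,r}=(-1)^{j+1}P_{j1}=b_j$, that is, $C_{jr}=b_{r+1-j}=b_{j-1}$. The recurrence is entry $(i,j)$ of (15), and its case $(1,2)$ gives $C_{11}=b_1$. $\square$

### A.3 Proof of Proposition 3.2

(i) Fix $(a,a')$. All terms of (8) are nonnegative and their sum converges, so each $U_l$ and $V_l$ is bounded as $\delta\downarrow0$. By T2, each has a limit. The limit kernels are tame, because a limit is defined by a first-order formula. Nonnegativity and the vanishing of determinants pass to the limit.

(ii) Take a decomposition (8) of $\psi(x-y)$, and replace $(x,y)$ by $(x+1/\delta,\ y+1/\delta)$. The left side is unchanged. By the proof of (i), every term converges as $\delta\downarrow0$. The limits are invariant under a common translation of $x$ and $y$, so they have the form $f_l(x-y)$ and $h_l(x-y)$ with $h_l\ge0$.

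It remains to show that a tame function $f$ lies in $\mathcal E_k$ if $f(x-y)$ has rank at most $k$. The translates of $f$ span a space $\mathcal V$ of dimension at most $k$, consisting of tame functions. By T2 applied to a basis, there is one finite set outside which all members of $\mathcal V$ are $C^1$. Since $\mathcal V$ is translation invariant, they are $C^1$ everywhere.

A finite-dimensional space of functions is closed under pointwise limits, so differentiation maps $\mathcal V$ into itself. A nonreal eigenvalue $\alpha+\mathrm i\beta$ of this operator would put $e^{\alpha x}\cos\beta x$ in $\mathcal V$. The zero set of that function contradicts T1. Thus $f$ solves a linear differential equation with constant coefficients, of order at most $k$ and with real characteristic roots. This means that $f\in\mathcal E_k$. $\square$

### A.4 Proof of Proposition 3.3

Consider a formulation of $\phi=\phi_\rho$, and let $\mathcal F$ be its convex set of feasible triples $(w,\tau,z)$. For $w\in\mathcal W$, choose a point $\sigma(w)=(w,\phi(w),z(w))\in\mathcal F$. For $w'\in\mathcal W$, consider the affine function

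$$\lambda_{w'}(w,\tau,z)=\phi(w')+\nabla\phi(w')^T(w-w')-\tau .$$

It vanishes at $\sigma(w')$ and is nonnegative at the points of $\mathcal F$ with $w\in\mathcal W$. Since $\mathcal W$ is open, $\sigma(w')$ is a local minimizer of $\lambda_{w'}$ on $\mathcal F$, and hence a global one.

Let $K_j'$ be the smallest face of $K_j$ that contains $\mathcal A_j(\mathcal F)$. Replacing each $K_j$ by $K_j'$ leaves $\mathcal F$ unchanged. A relative interior point of $\mathcal F$ is mapped to the relative interior of every $K_j'$, so Slater's condition now holds. The optimality conditions [9, Theorem 23.9] give elements $B_j(w')$ of the dual cones of the $K_j'$ such that

$$\lambda_{w'}=\sum_j\langle B_j(w'),\mathcal A_j(\cdot)\rangle\ \text{ on }\mathcal F,\qquad\text{with every term nonnegative on }\mathcal F.\tag{16}$$

If $K_j=\mathbb S_r^+$, then $K_j'$ consists of the positive semidefinite matrices with range in some subspace. Compressing $B_j(w')$ to that subspace preserves (16) and makes $B_j(w')\succeq0$.

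These requirements on $\sigma(w)$ and $B_j(w')$ are first-order conditions, so by T3 both can be chosen tame. Put $A_j(w)=\mathcal A_j(\sigma(w))$. Evaluating (16) at $\sigma(w)$ gives

$$S_\phi(w,w')=\sum_j\langle A_j(w),B_j(w')\rangle .$$

A cone in dimension at most $k'$ contributes a nonnegative kernel of rank at most $k'$. A cone $\mathbb S_r^+$ contributes the sum of the squared entries of $A_j(w)^{1/2}B_j(w')^{1/2}$, and each entry is a kernel of rank at most $r$. This settles the case $\rho=1$.

Now suppose that formulations over the given list exist for a sequence $\rho\uparrow1$. Directions of $z$ on which all $\mathcal A_j$ are constant can be removed, and unused variables can be added. So we may assume that the length of $z$ is the total dimension of the spaces containing the cones. A formulation is then described by a fixed number of real coefficients, and the set of $\rho<1$ for which one exists is tame. By T1, this set contains an interval $(\rho_0,1)$.

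By T3, the coefficients, $\sigma$ and the $B_j$ can be chosen tame in $\rho$ as well. The family $S_{\phi_{1-\delta}}$ is therefore uniformly $(k,k')$-decomposable. It converges pointwise to $S_{\phi_1}$ by Lemma 2.2, and Proposition 3.2(i) completes the proof. $\square$

### A.5 Proof of Proposition 3.5

Every admissible $f$ is a pointwise limit on $\mathbb C$ of sums $\sum_{l=1}^kc_le^{\alpha_lx}$ with distinct $\alpha_l\in[0,A]$. It suffices to treat such a sum.

Put $\lambda_l=e^{\alpha_l/A}\in[1,e]$ and $\mathcal L(\varphi)=\sum_lc_l\varphi(\lambda_l)$. Then $f(j/A)=\mathcal L(\lambda^j)$, and $f(\mathrm i\pi)=\mathcal L(\varphi)$ for $\varphi(\lambda)=\lambda^{\mathrm i\pi A}$. Newton interpolation of $\varphi$ at the $\lambda_l$ gives

$$f(\mathrm i\pi)=\sum_{r=0}^{k-1}\varphi[\lambda_1,\dots,\lambda_{r+1}]\ \mathcal L\Big(\prod_{l\le r}(\lambda-\lambda_l)\Big).$$

Let $y=A\sqrt{\pi^2+1}$. Since $r<k\le A$, we have $|\varphi^{(r)}|\le y^r$ on $[1,e]$. By the Hermite–Genocchi formula, the divided difference has modulus at most $y^r/r!$. Expanding the product gives

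$$\Big|\mathcal L\Big(\prod_{l\le r}(\lambda-\lambda_l)\Big)\Big|\le\sum_{j=0}^r\binom rje^{r-j}\,|f(j/A)|.$$

The claimed inequality therefore holds with $\omega_j=\sum_{r=j}^{k-1}\binom rj(ey)^r/r!$. Finally, $2ey\ge k$ and $2e^2\sqrt{\pi^2+1}<50$, so

$$\sum_j\omega_j=\sum_{r<k}\frac{(2ey)^r}{r!}\le\Big(\frac{2ey}{k}\Big)^k\sum_{r<k}\frac{k^r}{r!}\le\Big(\frac{2e^2y}{k}\Big)^k\le\Big(\frac{50A}{k}\Big)^k.\qquad\square$$
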